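# Random Walk Kernels on Random Graphs Become Fully Correlated Below Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random walk kernel on a large graph, normalised locally so that every vertex has unit prior variance. As its lengthscale grows, this kernel becomes fully correlated on lattices but not on regular trees. We ask whether the prior variances that local normalisation discards can tell these behaviours apart. We prove that neighbouring vertices can typically stay decorrelated after $p$ steps only where the unnormalised prior variance per unit degree is $O(p^{-5/2})$. On every unimodular random graph with finite mean degree and spectral dimension below five, the kernel becomes fully correlated almost surely. The same method shows that such graphs are hyperfinite and, under a logarithmic moment condition, have no non-constant bounded harmonic functions. All three conclusions can fail in dimension five. For hyperfiniteness we locate the boundary exactly, by an integral test.

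## 1 Introduction

A *Gaussian process* prior for functions on a graph is specified by a kernel. A common choice is the *random walk kernel* (Kondor and Lafferty, 2002; Smola and Kondor, 2003), built from $p$ steps of a lazy random walk. The parameter $p$ is meant to set a lengthscale, so that the function values at two given vertices become fully correlated when $p$ is large.

Urry and Sollich (2013) made two observations about this kernel. On a regular tree it never becomes fully correlated. On irregular graphs its prior variances differ widely between vertices, and they proposed to divide these out by *local normalisation*. We ask how the two observations are related. How large can the discarded variances be on a graph where the locally normalised kernel fails to become fully correlated?

The prior variances are return probabilities. If they decay as $p^{-d_s/2+o(1)}$, then $d_s$ is called the *spectral dimension*. Full correlation is known on recurrent graphs (Orey, 1961), which covers $d_s<2$. On Cayley graphs it is equivalent to amenability (Kesten, 1959; Avez, 1973). On general transient graphs, ratios of kernel values need not converge at all (Kozma, 2014). For random graphs one can average the squared gradient of the kernel, as in Delmotte and Deuschel (2005) and Benjamini et al. (2015), but without further information on the graph the direct form of this argument reaches only $d_s<3$.

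A related question is how slowly return probabilities can decay on an expanding graph. They decay exponentially on non-amenable groups, and at least as fast as $\exp(-cp^{1/3})$ on infinite supercritical Galton–Watson trees (see Heydenreich et al., 2026, and references therein). On a group, decay as slow as $\exp(-o(p^{1/2}))$ forces bounded harmonic functions to be constant (Peres and Zheng, 2020). No such bounds hold for all local limits of finite graphs: Lee (2021), following Angel et al. (2018), obtained a finite spectral dimension by attaching long paths to a regular tree. To our knowledge the smallest possible dimension has not been determined. The closest bound in spirit is the $O(p^{-2})$ decay for bounded independent conductances on $\mathbb Z^d$, $d\ge5$ (Berger et al., 2008).

In Section 2 we derive a trade-off between prior variances and correlations. We refine it in Section 3 to prove convergence to the fully correlated limit, and use it in Section 4 to bound the prior variances on expanding graphs. Section 5 gives examples showing that the threshold is sharp, and Section 6 lists what remains open.

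### 1.1 Main Results

We obtain three results for unimodular random graphs, a class that contains all local limits of finite graphs.

First, the locally normalised kernel becomes fully correlated whenever the prior variance decays no faster than $p^{-5/2}$ (Theorem 2). For these graphs, this extends Orey's ratio limit theorem from dimension two to dimension five.

Second, the return probability is $o(p^{-5/2})$ if the graph is not hyperfinite, and $o(p^{-5/2}\log^2p)$ if it has a non-constant bounded harmonic function (Theorem 3).

Third, the exponent $5/2$ is optimal in each of these statements. In contrast to the case of groups, full correlation can fail even on a hyperfinite graph whose bounded harmonic functions are all constant (Theorem 4).

## 2 Prior Variances and Correlations

All graphs are simple, connected and locally finite, with at least one edge. Let $A$ be the adjacency matrix, $D$ the diagonal matrix of degrees $d_i$, and $L=I-D^{-1/2}AD^{-1/2}$. Fix $a\ge2$. The random walk kernel is $\hat C=(I-L/a)^p$, and the associated lazy walk has transition matrix $P=(1-a^{-1})I+a^{-1}D^{-1}A$. We write

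$$
k_p(i,j)=\frac{(P^p)_{ij}}{d_j}=\frac{\hat C_{ij}}{\sqrt{d_id_j}},\qquad s_i=\sqrt{k_p(i,i)},\qquad C_{ij}=\frac{k_p(i,j)}{s_is_j}.
$$

Thus $C$ is the locally normalised kernel, and $s_i^2\le1$ is the prior variance per unit degree. The dependence on $p$ is often suppressed.

Let $\mathcal H$ be the Hilbert space with inner product $f\cdot f'=\sum_id_if_if'_i$. On it $P$ is self-adjoint with spectrum in $[0,1]$, and has Dirichlet form

$$
\mathcal D(f)=f\cdot(I-P)f=\tfrac12\sum_{i,j}d_iP_{ij}(f_i-f_j)^2 .
$$

With $e_i$ the indicator of vertex $i$, the *feature vectors* $\phi_i=P^{p/2}e_i/d_i$ satisfy

$$
\phi_i\cdot\phi_j=k_p(i,j),\qquad \sum_jP_{ij}\phi_j=P\phi_i. \tag{1}
$$

Put $r_i=\|\phi_i-P\phi_i\|$. If $\mu_i$ is the spectral measure of $I-P$ for the vector $e_i/d_i$, then

$$
s_i^2=\int(1-\lambda)^p\,\mu_i(d\lambda),\qquad r_i^2=\int\lambda^2(1-\lambda)^p\,\mu_i(d\lambda). \tag{2}
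$$

In particular $s_i$ is non-increasing in $p$. For vertices at distance $l$ we have $k_p(i,i)\ge k_{p+2l}(i,i)\ge (P^l)_{ij}^2\,k_p(j,j)$, so the order of decay is the same at every vertex.

We also need the Green function $g(i,j)=\sum_{n\ge0}k_n(i,j)$, with $g_i=g(i,i)$. We write $\lesssim$ for an inequality up to a constant that does not depend on $p$ or on the vertex. Appendix A proves the standard estimates

$$
r_i\le3a^{1/4}p^{-5/4} \tag{3}
$$

on every graph, and

$$
s_i+p\,r_i\lesssim p^{-1/4}\min\{1,(g_i^2/p)^{1/4}\}, \tag{4}
$$

$$
\|f\|_\infty^2\le2\|f\|\sqrt{a\mathcal D(f)}\qquad(f\in\mathcal H) \tag{5}
$$

on every infinite graph.

### 2.1 Random Graphs

A random graph $G$ with root $o$ is *unimodular* if $\sum_jF(o,j)$ and $\sum_jF(j,o)$ have equal means for every non-negative, isomorphism-invariant function $F$ of the graph and two vertices (Aldous and Lyons, 2007). A finite graph with a uniformly chosen root is unimodular, and so is any local limit of such graphs.

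We always assume a finite mean degree. We write $\mathbb P$ and $\mathbb E$ for the law reweighted by $d_o$, under which

$$
\mathbb E\sum_jd_jF(o,j)=\mathbb E\sum_jd_jF(j,o). \tag{6}
$$

If $o'$ is a uniformly chosen neighbour of $o$, then $(G,o,o')$ and $(G,o',o)$ have the same law.

From Section 3 onwards $G$ is infinite and *ergodic*, meaning that events which do not depend on the root have probability zero or one. Every unimodular law is a mixture of ergodic ones.

The graph is *hyperfinite* if for every $\epsilon>0$ it can be cut into finite components by removing a random edge set that is jointly unimodular with $G$ and contains $\{o,o'\}$ with probability below $\epsilon$. It is *Liouville* if all its bounded harmonic functions are constant.

### 2.2 A Trade-Off Valid on Every Graph

The direct approach is to average the squared distance between neighbouring features:

$$
\mathbb E\|\phi_o-\phi_{o'}\|^2=2a\,\mathbb E[k_p(o,o)-k_{p+1}(o,o)]\lesssim p^{-3/2}.
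$$

This is small compared with $s_o^2$ only if $d_s<3$. The loss comes from rare vertices with unusually large variance, which can dominate the average.

We reduce their weight by working with the norm instead of its square, as in Kato's inequality (Kato, 1972). By (1),

$$
\sum_jP_{ij}s_j(1-C_{ij})=(Ps)_i-s_i+\frac{\phi_i\cdot(\phi_i-P\phi_i)}{s_i}.
$$

At $i=o$ the term $(Ps)_o-s_o$ has mean zero, and the last term is at most $r_o$. The left side has mean $a^{-1}\mathbb E[s_o(1-C_{oo'})]$. Together with (3) this proves the following.

**Theorem 1.** *On every unimodular random graph with finite mean degree, and for every $p\ge1$,*

$$
\mathbb E\,[s_o(1-C_{oo'})]\le3\,(a/p)^{5/4}.
$$

*In particular, every finite graph with edge set $E$ satisfies*

$$
\frac1{|E|}\sum_{\{i,j\}\in E}\frac{s_i+s_j}{2}\,(1-C_{ij})\le3\,(a/p)^{5/4}.
$$

Only a small fraction of edges can therefore be decorrelated while having $s_i^2\gg(a/p)^{5/2}$. This is the origin of dimension five.

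## 3 The Fully Correlated Limit

We now sharpen Theorem 1 so that it includes the borderline decay, holds almost surely, and also controls the ratios $s_i/s_j$.

**Theorem 2.** *Let $G$ be an infinite ergodic unimodular random graph with finite mean degree. Consider the limits*

$$
C_{ij}\to1,\qquad \frac{k_p(i,j)}{k_p(o,o)}\to1\qquad(p\to\infty), \tag{7}
$$

*uniformly over $i,j$ within any fixed distance of $o$.*

*(a) If $\liminf p^{5/2}k_p(o,o)>0$ almost surely, then (7) holds in probability.*

*(b) If $\liminf p^{5/2}(\log p)^{-2}k_p(o,o)>0$ almost surely, in particular if $d_s<5$, then (7) holds almost surely.*

An irreducible, aperiodic, recurrent and reversible chain satisfies (7) by Orey (1961, Theorem 3). We may therefore assume that $G$ is transient, so that $g_i<\infty$.

### 3.1 Truncated Normalisation

For a threshold $t>0$, normalise only those features whose norm exceeds $t$:

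$$
\psi_i=\frac{\phi_i}{\max(s_i,t)}.
$$

Truncations of this kind are familiar from elliptic equations with integrable data (Boccardo and Gallouët, 1989). Constants below will not depend on $t$.

The vector $\psi_i$ maximises $w\cdot\phi_i-t\|w\|^2/2$ over $\|w\|\le1$. Call the maximum $h_i$. It is the Huber function of $s_i$, and $0\le h_i\le s_i$. The objective is $t$-strongly concave, so inserting $w=\psi_i$ into the problem for vertex $j$ gives

$$
h_i+\psi_i\cdot(\phi_j-\phi_i)\le h_j-\tfrac t2\|\psi_i-\psi_j\|^2 .
$$

Averaging over $j$ and using (1), we obtain

$$
\tfrac t2\sum_jP_{ij}\|\psi_i-\psi_j\|^2\le(Ph)_i-h_i+r_i .
$$

Let $\chi_i\in[0,1]$ be an isomorphism-invariant weight with $P\chi\le(1+1/p)\chi$. Exchanging $o$ and $o'$ shows that

$$
\mathbb E[\chi_o(Ph-h)_o]=\mathbb E[h_o(P\chi-\chi)_o]\le \mathbb E[\chi_os_o]/p .
$$

Hence

$$
\mathbb E\big[\chi_o\|\psi_o-\psi_{o'}\|^2\big]\le\frac{2a}{tp}\,\mathbb E[\chi_o(s_o+p\,r_o)]. \tag{8}
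$$

### 3.2 Summing over Lengthscales

We choose $\chi$ so that each vertex contributes to the right side of (8) essentially at one lengthscale only. Fix $K>0$, let $\tau$ be the time at which the lazy walk first hits $\{j:g_j\le K\}$, and set

$$
\chi_i=\mathrm E_i\big[(1+1/p)^{-\tau}\big].
$$

Where $g_i\le K$ we have $\chi_i=1$. Elsewhere $(P\chi)_i=(1+1/p)\chi_i$. The weight is therefore admissible.

Suppose that $g_i\ge2K$, and let $g_i'$ be the diagonal Green function of the walk killed at $\tau$. Since $g(j,i)\le g_j$, the strong Markov property gives $g_i\le g_i'+K$, so $g_i'\ge g_i/2$.

Let $q$ be the probability that the walk from $i$ is killed before returning to $i$. Its mean number of visits to $i$ is $d_ig_i'\le1/q$. Decomposing at the last visit to $i$ before $\tau$ and using (4), we find

$$
\chi_i\le q\,d_i\sum_{n\ge0}(1+1/p)^{-n}k_n(i,i)\lesssim\frac{\sqrt p}{g_i}.
$$

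With a constant depending on $K$, the resulting bound on $\chi_i$ also holds when $g_i<2K$. Inserting it and (4) into (8) gives our main estimate,

$$
\mathbb E\big[\chi_o\|\psi_o-\psi_{o'}\|^2\big]\lesssim\frac{w_p}{t\,p^{5/4}},\qquad 
w_p=\mathbb E\min\Big\{\Big(\frac{g_o^2}{p}\Big)^{1/4},\Big(\frac{p}{g_o^2}\Big)^{1/2}\Big\}. \tag{9}
$$

The minimum is at most one, and it decays as a power of $p$ on both sides of $p=g_o^2$. Without any moment assumption on $g_o$, it follows that

$$
w_p\to0,\qquad\sum_p\frac{w_p}{p}<\infty,\qquad\sum_nw_{2^n}<\infty. \tag{10}
$$

### 3.3 Convergence of the Kernel

Put $m=\max(s_o,s_{o'})$ and $\delta_p=\|\phi_o-\phi_{o'}\|/m$. If $s_o\ge t$, then one of the thresholds $2^nt$ with $n\ge0$ lies in $[m,2m)$. At that threshold $\delta_p\le2\|\psi_o-\psi_{o'}\|$. Summing (9) over these thresholds yields

$$
\mathbb E\big[\delta_p^2;\ g_o\le K,\ s_o\ge t\big]\lesssim\frac{w_p}{t\,p^{5/4}}. \tag{11}
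$$

For part (a), take $t=\epsilon p^{-5/4}$. The right side tends to zero by (10). The event that $g_o\le K$ and $s_o\ge\epsilon p^{-5/4}$ for all $p$ has probability tending to one as $K\to\infty$ and $\epsilon\to0$. Hence $\delta_p\to0$ in probability.

For part (b), take $t=\epsilon p^{-5/4}\log p$. The same reasoning gives, almost surely,

$$
\sum_p\frac{\log p}{p}\,\delta_p^2<\infty. \tag{12}
$$

It remains to exclude brief excursions of $\delta_p$. For $i\in\{o,o'\}$ and large $p$ we have $s_i^2\ge p^{-3}$. Splitting (2) at $\lambda=6p^{-1}\log p$ then gives $r_i\le7s_i\,p^{-1}\log p$. Since $1-(1-\lambda)^{n/2}\le n\lambda$, increasing $p$ by $n$ moves $\phi_i$ by at most $nr_i$.

Consequently, if $\delta_p\ge\gamma$ then $\delta_{p+n}\ge\gamma/2$ for all $0\le n\le\gamma p/(28\log p)$. These terms contribute at least a fixed multiple of $\gamma^3$ to the tail of (12). This can happen for only finitely many $p$, so $\delta_p\to0$ almost surely.

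Finally, every step of a simple random walk from $o$ has the same law as $(G,o,o')$. Given the graph, each edge within distance $l$ of $o$ has a positive probability of being used in the first $l+1$ steps. The convergence therefore extends, in the same sense, to all these edges. It follows that $\|\phi_i-\phi_o\|/s_o\to0$ throughout the ball, which gives (7) and completes the proof of Theorem 2.

One consequence is that $\hat C_{ii}/\hat C_{jj}\to d_i/d_j$. Below dimension five, the relative prior variances of nearby vertices thus eventually depend only on their degrees.

## 4 Prior Variances on Expanding Graphs

On an expanding graph, features of appreciable norm cannot vary slowly. Estimate (9) then becomes an upper bound on the variances themselves.

**Theorem 3.** *Let $G$ be an infinite ergodic unimodular random graph with finite mean degree.*

*(a) If $G$ is not hyperfinite, then $\sup_p\mathbb E\,C_{oo'}<1$, and almost surely*

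$$
k_p(o,o)=o(p^{-5/2}).
$$

*If in addition $\liminf p^{5/2}\eta(p)^{-2}k_p(o,o)>0$ almost surely, for a deterministic non-increasing function $\eta>0$, then $\sum_p\eta(p)/p<\infty$.*

*(b) If $\mathbb E\log d_o<\infty$ and $G$ is not Liouville, then almost surely*

$$
k_p(o,o)=o(p^{-5/2}\log^2p).
$$

### 4.1 A Poincaré Inequality

We first find a vertex set $B$, jointly unimodular with $G$ and with $\mathbb P(o\in B)>0$, such that

$$
\sum_{i\in S}d_if_i^2\le\Lambda(|S|)\,\mathcal D(f)\qquad\text{for all finite non-empty }S\subset B\text{ and all }f\in\mathcal H. \tag{13}
$$

Here $\Lambda(N)=M$ in case (a) and $\Lambda(N)=M\log(2N)$ in case (b), for a constant $M$.

In case (a) we use a theorem going back to Benjamini et al. (1999); see Aldous and Lyons (2007, Section 8) and Angel et al. (2016, Theorem 3.2). An ergodic, non-hyperfinite unimodular graph with finite mean degree has a non-empty, jointly unimodular subgraph with two properties:

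- its vertices have uniformly bounded degrees in $G$;
- for a constant $\iota>0$, at least $\iota|S|$ of its edges leave each finite set $S$ of its vertices.

We let $B$ be its vertex set. Cheeger's inequality on the subgraph then gives (13).

In case (b), let $X_n$ be the simple random walk, with transition matrix $W=D^{-1}A$. By Kingman's subadditive theorem, $-n^{-1}\log(W^n)_{oX_n}$ converges almost surely and in mean. If the limit has mean zero, then $G$ is almost surely Liouville (Benjamini and Curien, 2012, Theorem 3.2). So there are constants $c>0$ and $n_0$ such that

$$
B=\Big\{i:\ \Pr\nolimits_i\big((W^n)_{iX_n}\le e^{-cn}\text{ for all }n\ge n_0\big)\ge2c\Big\}
$$

contains $o$ with positive probability.

Start the walk in a finite set $S\subset B$. The probability that the displayed event occurs and the walk visits $S$ at some time $n\ge n_1\ge n_0$ is at most $|S|\sum_{n\ge n_1}e^{-cn}$. This is at most $c$ for some $n_1\lesssim\log(2|S|)$. Thus, with probability at least $c$, the walk visits $S$ at most $n_1$ times. By the strong Markov property, the mean number of visits is at most $n_1/c$.

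The matrix $(g(i,j)d_j)_{i,j\in S}$ therefore has row sums at most $an_1/c$, and so has norm at most $an_1/c$ on $\mathcal H$. For $u=f1_S$, Cauchy–Schwarz gives

$$
\|u\|^4=(f\cdot u)^2\le\mathcal D(f)\;u\cdot(I-P)^{-1}u\le\frac{an_1}{c}\,\mathcal D(f)\,\|u\|^2,
$$

which is (13).

In both cases, (13) with $S=\{i\}$ shows that $g_i=\sup_ff_i^2/\mathcal D(f)\le\Lambda(1)$ on $B$. Hence $G$ is transient. We take $K=\Lambda(1)$ in Section 3.2, so that $\chi=1$ on $B$.

### 4.2 Decay of the Prior Variance

Suppose that vectors $u_i\in\mathcal H$ with $\|u_i\|\le1$, and sets $S_z\subset B$ with $|S_z|\le N$, are assigned to the vertices in an isomorphism-invariant way. By (6), the function $f_i=u_i(o)$ lies in $\mathcal H$ almost surely. Apply (13) to this function and the set $S_o$, take means, and use (6) on both sides. The result is

$$
\mathbb E\sum_{z:\,o\in S_z}d_z\,u_o(z)^2\le\frac{\Lambda(N)}{2a}\,\mathbb E\|u_o-u_{o'}\|^2. \tag{14}
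$$

In case (a) infinite sets are allowed, by monotone convergence. Taking $S_z=B$ and $u_i=\phi_i/s_i$ gives $\mathbb P(o\in B)\le(M/a)\,\mathbb E[1-C_{oo'}]$. This is the first claim of the theorem.

For the remaining claims let $p$ be even, so that $\phi_i(z)=k_{p/2}(i,z)$, and let $t\le1$. We choose

$$
u_i=\chi_i\psi_i,\qquad S_z=\{i\in B:\ k_{p/2}(i,z)\ge t^2/2\}.
$$

Because $\sum_id_ik_{p/2}(i,z)=1$, we have $|S_z|\le2/t^2$.

If $o\in B$ and $s_o\ge t$, then $\|u_o\|=1$, and the terms omitted from the left side of (14) sum to at most $t^2/(2s_o^2)\le1/2$. On the right side,

$$
\|u_o-u_{o'}\|^2\le2\chi_o\|\psi_o-\psi_{o'}\|^2+2(\chi_o-\chi_{o'})^2 .
$$

The first term is controlled by (9). For the second we use $\mathbb E(P\chi-\chi)_o=0$ to write

$$
\tfrac1{2a}\mathbb E(\chi_o-\chi_{o'})^2=\mathbb E[\chi_o(\chi-P\chi)_o]=\mathbb E[(1-\chi_o)(P\chi-\chi)_o]\le\frac1p .
$$

Altogether,

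$$
\mathbb P(o\in B,\ s_o\ge t)\lesssim\Lambda(2/t^2)\Big(\frac{w_p}{t\,p^{5/4}}+\frac1p\Big). \tag{15}
$$

Take $t=\epsilon p^{-5/4}$ in case (a) and $t=\epsilon p^{-5/4}\log p$ in case (b). By (10), the right side of (15) is summable along $p=2^n$. The Borel–Cantelli lemma and the monotonicity of $s_o$ in $p$ give the stated decay on the event $\{o\in B\}$. The decay does not depend on the root, so by ergodicity it holds almost surely.

For the integral test, take $t=\epsilon\,\eta(p)p^{-5/4}$. For small $\epsilon$, the hypothesis keeps the left side of (15) bounded away from zero. Hence $\eta(2^n)\lesssim w_{2^n}$ for large $n$, and $\sum_p\eta(p)/p<\infty$ by (10). This completes the proof of Theorem 3.

## 5 Dangling Paths: Two Concrete Examples

Urry and Sollich (2013) traced the maximum in their mismatched learning curves to paths dangling from the graph. The same structures show that our bounds are sharp.

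**Theorem 4.** *Let $\eta>0$ be non-increasing with $\eta(p)\to0$. The following graphs exist, each of them ergodic and a local limit of finite graphs with degrees at most four.*

*(a) A tree, neither hyperfinite nor Liouville, with $\limsup p^{5/2}\eta(p)^{-2}k_p(o,o)=\infty$.*

*(b) If $\sum_p\eta(p)/p<\infty$, such a tree with $\liminf p^{5/2}\eta(p)^{-2}k_p(o,o)>0$.*

*(c) If $\sum_p\eta(p)/p<\infty$, a hyperfinite Liouville graph with the lower bound of (b), on which $\mathbb E\,C_{oo'}$ does not tend to one.*

Part (a) shows that the rate $o(p^{-5/2})$ cannot be improved, and part (b) is the converse of the integral test. For $\eta(p)=\log^{-2}(p+1)$, the tree in (b) has spectral dimension exactly five.

### 5.1 Construction

Start from the canopy tree (Aizenman and Warzel, 2006). Its vertices have heights $n\ge0$. Every vertex has a parent, and every vertex of positive height has two children. We call the vertices of height zero *ports*.

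Attach a path of $\ell_n$ new vertices to each vertex of height $n\ge1$, where $\sum_n2^{-n}\ell_n<\infty$. Call the result $T$. Let $T_n$ be the part consisting of one vertex of height $n$, its descendants and their paths. Then $|T_n|\lesssim2^n$. We join copies of $T$ by *links* between ports in two ways.

The tree $G_1$ is obtained by linking every port to a port of a fresh copy of $T$, and repeating indefinitely. It is the local limit of $T_n$ with its ports paired uniformly at random. Its mean degree exceeds two, whereas a unimodular forest of finite trees has mean degree below two, so it is not hyperfinite. Removing a link leaves two transient trees, so it is not Liouville.

The graph $G_2$ is a lamplighter graph. Its vertices are pairs $(x,\sigma)$, where $x\in T$ and $\sigma$ is a finite set of ports. For each $\sigma$ the pairs form a copy of $T$, and for each port $x$ a link joins $(x,\sigma)$ to $(x,\sigma\triangle\{x\})$. This graph is the local limit of the same construction on $T_n$. Removing the edges between heights $n$ and $n+1$ shows that it is hyperfinite.

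It is also Liouville. The walk projected to $T$ is recurrent, because $T$ has one end. Two lazy walks that differ only at port $x$ can therefore be coupled to meet, by letting one use the link at $x$ while the other waits. A bounded harmonic function thus does not depend on $\sigma$, and is then constant by recurrence.

Both graphs are deterministic apart from their roots, and so are ergodic.

### 5.2 A Lower Bound on the Prior Variance

In either graph, consider a copy of $T_n$ with top vertex $v$ and a port $x$, and assume $\ell_n\ge1$. Let $\varphi>0$ be the principal eigenvector of $P$ restricted to $T_n$, with $\|\varphi\|=1$ and eigenvalue $1-\lambda\ge1/2$. A linear test function on the path at $v$ gives $\lambda\lesssim\ell_n^{-2}$.

By symmetry, $\varphi$ takes the same value at all $2^n$ ports. The edges leaving $T_n$ are the links and the edge above $v$. Summing the eigenvalue equation with weights $d_i$ and using (5), we get

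$$
\frac{2^n\varphi_x+\varphi_v}{a}=\lambda\sum_id_i\varphi_i\ge\frac{\lambda}{\|\varphi\|_\infty}\gtrsim\lambda^{3/4}.
$$

The links in parallel have resistance $2^{-n}$, and the edges between heights $i$ and $i+1$ have resistance $2^{i-n}$. A walk from $x$ therefore reaches $v$ before using a link with probability exactly $2^{-n}$. Since $\varphi$ is superharmonic in $T_n$, we have $\varphi_v\le2^n\varphi_x$. Hence $\varphi_x\gtrsim2^{-n}\lambda^{3/4}$, and

$$
k_p(x,x)\ge(1-\lambda)^p\varphi_x^2\gtrsim4^{-n}\lambda^{3/2}e^{-2\lambda p}, \tag{16}
$$

with constants depending only on $a$.

For part (a), take $p=\lceil1/\lambda\rceil\gtrsim\ell_n^2$. Then (16) gives $p^{5/2}k_p(x,x)\gtrsim(2^{-n}\ell_n)^2$. Set $\ell_{n_m}=\lceil2^{n_m}/m^2\rceil$ along a sequence $n_m$, and $\ell_n=0$ otherwise. Choose the sequence to grow so quickly that $\ell_{n_m}\to\infty$ and $\eta(\ell_{n_m})\le m^{-3}$. Then $p^{5/2}\eta(p)^{-2}k_p(x,x)\gtrsim m^2$ along the corresponding values of $p$.

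For part (b), we may enlarge $\eta$ so that $\eta(p)\ge p^{-1/4}$. Set

$$
\epsilon_n=\max_{0\le i\le n}\eta(2^i)(3/4)^{n-i},\qquad\ell_n=\lceil2^n\epsilon_n\rceil .
$$

Then $\sum_n\epsilon_n<\infty$ and $\frac34\epsilon_n\le\epsilon_{n+1}\le\epsilon_n$. It follows that $(3/2)^n\le\ell_n\le\ell_{n+1}\le2\ell_n$.

A walk in $T_n$ reaches the canopy in mean time $O(\ell_n^2)$. Its height then drifts downwards, so it changes $O(n)$ times on average before the walk exits, and each change takes mean time $O(\ell_n)$. The largest mean exit time bounds $1/\lambda$, so $\lambda$ is of order $\ell_n^{-2}$.

Given a large $p$, choose $n$ with $\ell_{n-1}^2<p\le\ell_n^2$. Then $p\ge2^{n-1}$, so $\eta(p)\le\epsilon_{n-1}\lesssim\epsilon_n$. Now (16) gives

$$
k_p(x,x)\gtrsim4^{-n}\ell_n^{-3}\ge\epsilon_n^2\,\ell_n^{-5}\gtrsim\eta(p)^2p^{-5/2}.
$$

This proves (b) and the lower bound in (c). It also gives $\sum_pp^2k_p(x,x)=\infty$. Appendix B shows that this divergence prevents full correlation across the links of $G_2$, which completes the proof of Theorem 4.

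## 6 Conclusions and Further Work

The prior variances removed by local normalisation control the correlations that remain. Below spectral dimension five, the kernel becomes fully correlated on every unimodular random graph with finite mean degree. The graph is then also hyperfinite and, under a logarithmic moment condition, Liouville. At dimension five, dangling paths can destroy all three properties.

Some gaps remain at the critical dimension. The decay rate and the integral test in Theorem 3(a) are exact, but we have not determined the best logarithmic factors in Theorems 2(b) and 3(b). Our hyperfinite example has exponential volume growth, and we do not know whether subexponential growth forces full correlation. It would also be interesting to treat weighted graphs, where estimate (3) is no longer available.

## Appendix A. Spectral Estimates

The argument is standard; compare Lyons and Oveis Gharan (2018). Let $f\in\mathcal H$, and suppose that the graph is infinite or that $f$ is orthogonal to the constants. From any vertex $i$ there is a simple path along which $f$ tends to zero, reaches zero or changes sign.

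Along this path $f|f|$ changes by at least $f_i^2$. Across an edge $\{x,y\}$ it changes by at most $|f_x-f_y|(|f_x|+|f_y|)$. Cauchy–Schwarz now gives (5).

Apply (5) to the spectral projection $f$ of $e_i/d_i$ onto $(0,\lambda]$. Here $f_i=\|f\|^2=\mu_i(0,\lambda]$ and $\mathcal D(f)\le\lambda\|f\|^2$, so $\mu_i(0,\lambda]\le2\sqrt{a\lambda}$. We also have $\mu_i(0,\lambda]\le\lambda g_i$, because $g_i=\int\lambda^{-1}\mu_i(d\lambda)$. Integration by parts gives

$$
\int_{(0,1]}e^{-p\lambda/2}\mu_i(d\lambda)\le\min\Big\{\sqrt{2\pi a/p},\ 2g_i/p\Big\}.
$$

Since $\lambda^2e^{-p\lambda/2}\le16e^{-2}p^{-2}$, estimates (3) and (4) follow from (2). For (4) we use that $\mu_i$ has no atom at zero on an infinite graph.

## Appendix B. Correlations Across a Link

We show that in $G_2$ the correlation across a link does not tend to one if $\sum_pp^2k_p(x,x)=\infty$. All links are equivalent by symmetry, and $\{o,o'\}$ is a link with positive probability, so this gives Theorem 4(c).

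We use the usual Fourier decomposition of a lamplighter walk (see, for example, Lehner et al., 2008). Give the ports independent uniform signs $\omega_x$, and write $\langle\cdot\rangle$ for the average over them. Let $P^\omega$ be the walk projected to $T$, with a use of the link at $x$ counted with factor $\omega_x$.

At a port, $P^\omega_{xx}=1-1/a+\omega_x/(2a)>0$. So $P^\omega$ is a reversible walk on $T$ that is killed with probability $1/a$ at each visit to a negative port. Fix a port $x_0$ and put $u_p=((P^\omega)^p)_{x_0x_0}$. Orthogonality of the signs shows that the return probability in $G_2$ is $\langle u_p\rangle$, and that across the link at $x_0$

$$
1-C=\frac{2\,\langle u_p;\ \omega_{x_0}=-1\rangle}{\langle u_p\rangle}. \tag{17}
$$

For $1/2\le\zeta<1$, let $N=\sum_pp^2\zeta^pu_p$. We claim that, uniformly in $\zeta$,

$$
\langle N\rangle\lesssim1+\langle N;\ \omega_{x_0}=-1\rangle. \tag{18}
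$$

As $\zeta\to1$ we have $\langle N\rangle\to\infty$. If (17) tended to zero, the right side of (18) would be $o(\langle N\rangle)$, a contradiction. It therefore suffices to prove (18).

Let $x_m$ be the ancestor of $x_0$ at height $m\ge1$. Let $U_m$ consist of $x_m$ and the copy of $T_{m-1}$ that contains $x_0$. Consider the closed walks at $x_m$ with no intermediate visit to $U_m$. Let $N_m$ be their total weight under $P^\omega$, with an extra factor $l^2\zeta^l$ for a walk of length $l$.

The quantity $N_m$ is independent of the signs in $U_m$. Adding the direct route from $x_0$ to $x_m$ and back gives $N\ge(8a)^{-2m}N_m$, so

$$
\langle N_m\rangle\le2(8a)^{2m}\,\langle N;\ \omega_{x_0}=-1\rangle. \tag{19}
$$

For an upper bound on $N$, let $E_m$ be the event that $x_m$ is the lowest ancestor with a negative port other than $x_0$ below it. These events partition the probability space up to a null set.

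On $E_m$, cut each closed walk at $x_0$ into pieces at its visits to $U_m$. Let $F$ be the matrix on $U_m$ of total weights of the pieces, and let $F_2$ be the same matrix with the extra factor $l^2\zeta^l$. A piece has length one unless it is an excursion from $x_m$, so the row sums of $F_2$ are at most $1+N_m$.

For $n$ pieces, $(\sum_il_i)^2\le n\sum_il_i^2$. If $b$ pieces precede a given piece and $b'$ follow it, then $n\le(b+1)(b'+1)$. With $R=\sum_{b\ge0}F^b$, so that $R^2=\sum_b(b+1)F^b$, this gives

$$
N\le(R^2F_2R^2)_{x_0x_0}.
$$

A row sum of $R$ is a mean number of visits to $U_m$ before killing. The set $U_m$ has $O(2^m)$ vertices, and on $E_m$ each of them lies within distance $O(2^m)$ of a negative port. By the resistance bound on the Green function, each is visited $O(2^m)$ times on average. The row sums of $R$ are thus $O(4^m)$, and $N\lesssim256^m(1+N_m)$ on $E_m$.

Finally, $E_m$ requires the $2^{m-1}-1$ other ports in $U_m$ to be positive, and this condition is independent of $N_m$. Hence

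$$
\langle N\rangle\lesssim\sum_{m\ge1}2^{-2^{m-1}}\,256^m\,(1+\langle N_m\rangle).
$$

Inserting (19) leaves a convergent series, which proves (18).
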